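# Dimension-Free Regret for Information Gain and the Vendi Score via Myopic Spectral Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide $n$ draws adaptively among $K$ unknown data sources so that the collected sample is as informative, or as diverse, as possible. Quality is measured by a spectral function of the kernel matrix, such as the Gaussian process information gain or the Vendi score. Existing regret bounds need a quadratic score or further structure, such as low dimension. We give a policy, Myopic Spectral Forecasting (MSF), which competes with the best adaptive policy that knows the sources, for every bounded kernel and any $K\le n^{1/5}$ sources. For information gain its regret is $O(n/\log n)$, and we prove a matching lower bound. For the logarithm of the Vendi score its regret is $O(\log\log n/\log n)$, against a lower bound of $\Omega(1/\log n)$. The main tool is a dimension-free method for extrapolating spectral statistics beyond the observed sample size.

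## 1 Introduction

In many data collection problems, one can choose where a sample comes from but cannot choose the sample itself. For example, a scientist who fits a Gaussian process to patient outcomes may decide which clinic recruits the next patient, without knowing the population that each clinic serves. An engineer who builds a synthetic data set may decide which generative model to call next. The scientist wants an informative design and the engineer wants a diverse one. Both goals are commonly expressed through the eigenvalues of the kernel matrix of the data.

The value of a draw depends on everything else that will be collected. A source that looks novel today is wasteful if another source will cover the same directions later. In low dimension, one can estimate each source's covariance and plan accordingly. In a general feature space, these covariances cannot be learned well enough within the budget. It is then unclear whether any policy has sublinear regret, even with two sources.

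We show that one does, and we determine the rate. Our contributions are as follows.

1. We construct a forecast of the score that a given mixture of sources would reach at the end of the budget. It becomes informative after about $n/\log n$ draws, in any dimension.
2. We show that acting myopically on this forecast competes with the globally optimal policy. The result covers every mixture of regularised log-determinants, a class that includes information gain and the Vendi score.
3. We prove lower bounds which show that our rate is optimal for information gain, and optimal up to a factor $\log\log n$ for the Vendi score.

**Related work:** The closest work is that of Rezaei et al. [18], who mix generative models online and obtain square-root regret for quadratic kernel scores. Their analysis relies on the score being an average over pairs of samples. Neither the Vendi score [8] nor information gain [19] has this form. Dibaei Nia and Farnia [6] analyse greedy mixtures for further scores under structural conditions. Estimation rates for kernel entropies depend on the dimension or on spectral decay [2], and Ospanov and Farnia [16] truncate the Vendi score in order to obtain convergence. We keep the original score and make no such assumptions.

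Information gain is monotone and submodular. When the sources are known, greedy selection therefore attains a $1-1/e$ fraction of the optimum [1, 9], which still allows regret of order $n$. For the related task of discovering distinct items, Bubeck et al. [4] and Lagrée et al. [13] give guarantees when the sources have disjoint supports.

Our forecast is a matrix counterpart of Good–Toulmin extrapolation [10]. For counts of discrete items, its logarithmic range was established in [15], and several populations were treated in [17]. Those methods work item by item, which is not possible for non-commuting matrices. Kong and Valiant [12] estimate spectra from sublinear samples when the data are linear images of vectors with independent coordinates.

We borrow several techniques. Combining plug-in estimates across sample sizes is the generalised jackknife, which Koltchinskii [11] applied to Gaussian trace functionals. Berthet and Perchet [3] viewed sequential allocation as a Frank–Wolfe method. Our concavity lemma parallels one of Dughmi et al. [7] for matroid rank, and our operator moment bound follows an idea of Buchholz [5]. The lower bound uses Poissonised moment matching [20, 21].

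## 2 Set up and Method

Let $P_1,\dots,P_K$ be unknown distributions on the unit ball of a real separable Hilbert space $\mathcal H$. In each of $n$ rounds, a policy selects a source based on its past observations and receives an independent draw from it. The budget $n$ is known. Writing $X_1,\dots,X_n$ for the draws and $S=\sum_i X_iX_i^\top$, the policy earns
$$
F(S)=\int \log\det(I+S/\tau)\,\mu(d\tau)=\operatorname{tr}U(S),\qquad U(\lambda)=\int\log(1+\lambda/\tau)\,\mu(d\tau). \tag{1}
$$
Here $\mu$ is a known nonnegative measure on $(0,\infty)$ with
$$
M:=U'(0)=\int\tau^{-1}\mu(d\tau)<\infty .
$$
The regret of a policy $\pi$ is
$$
R_n(\pi)=\sup_{\pi'}\mathbb E_{\pi'}F(S)-\mathbb E_\pi F(S).
$$
The supremum is taken separately for each instance. The benchmark is thus adaptive, non-myopic, and aware of $P_1,\dots,P_K$.

**Notation:** Logarithms are natural, $|s|$ is the sum of the entries of a nonnegative vector, and $e_j$ is the $j$th coordinate vector. The letter $C$ denotes universal constants whose values may change between occurrences.

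### Data Collection via Spectral Forecasting

Set $C_0=e^{64}$ and
$$
T=\lceil n^{1/4}\rceil,\qquad N_0=\lceil n^{1/40}\rceil,\qquad b=\frac{n}{T+K},\qquad k=2\Big\lceil\frac{\log n}{50}\Big\rceil+2 .
$$
MSF samples in *blocks*. A block consists of a Poisson($b$) number of draws from one source, and each draw receives an independent mark that is uniform on $[0,1]$. For $N\in\mathbb N^K$, let $D(N)$ contain the first $N_j$ blocks of each source $j$.

Suppose that $|N|=t\le T$. We wish to predict the score of $n$ draws taken in the proportions $N/t$. This means extrapolating by the factor $\rho_t=n/(tb)\ge1$, and we do so in two steps.

First, we smooth the score. With $\Lambda_t=C_0k\rho_t$, let
$$
q_t(\lambda)=\frac{1}{k\,(1+\lambda/\Lambda_t)^{k/2}}\sum_{j=0}^{k/2-1}\binom{k}{2j+1}\Big(-\frac{\lambda}{\Lambda_t}\Big)^j .
$$
Define the surrogate $h_t$ by $h_t(0)=0$ and
$$
h_t'(\lambda)=U'(\lambda)-\int_{\tau<\Lambda_t/4}\frac{q_t(\lambda)^2}{q_t(-\tau)^2\,(\lambda+\tau)}\,\mu(d\tau). \tag{2}
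$$
The subtraction cancels the singularities of $U'$ that lie close to the positive axis.

Second, we evaluate the surrogate on reweighted subsamples. For $l=0,\dots,k-1$, let $\gamma_l=\rho_t(1+l/k)$. Let $Y^{(l)}=\gamma_l\sum xx^\top$, where the sum is over draws in $D(N)$ with mark at most $\rho_t/\gamma_l$. Each $Y^{(l)}$ has the same mean as the matrix of a full sample, but its draws carry weight $\gamma_l$ in place of $1$. We extrapolate in this weight:
$$
\widehat F(N)=\sum_{l=0}^{k-1}c_l\operatorname{tr}h_t\big(Y^{(l)}\big),\qquad c_l=\prod_{i\ne l}\frac{1-\gamma_i}{\gamma_l-\gamma_i}. \tag{3}
$$

MSF holds one spare block from every source. At each step it commits the spare block that gives the best forecast, and then replaces it.

> **Algorithm 1: MSF**
> 1. Draw $N_0+1$ blocks from each source and set $N=(N_0,\dots,N_0)$.
> 2. For $t=KN_0+1,\dots,T$:
>    - Choose $j\in\arg\max_i\widehat F(N+e_i)$.
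>    - Set $N\leftarrow N+e_j$ and draw a new block from source $j$.
>
> Halt as soon as $n$ draws have been made. Spend any remaining budget on source 1.

**Computational considerations:** The nonzero eigenvalues of $Y^{(l)}$ are those of a scaled Gram matrix, so MSF needs only kernel evaluations. It performs at most $TKk$ eigendecompositions of size at most $n$, and evaluates the scalar functions $h_t$ at the eigenvalues. Our constants are chosen to keep the proofs short and are far too large for practical use.

## 3 Examples

### 3.1 Bayesian Experimental Design

**Problem:** A function is drawn from a Gaussian process whose kernel is bounded by $1$. Each source supplies random inputs, at which the function is observed with Gaussian noise of variance $\sigma^2$. If $X_i$ is the feature vector of the $i$th input, the information gain is $\frac12\log\det(I+S/\sigma^2)$ [19]. This is (1) with $\mu=\frac12\delta_{\sigma^2}$.

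### 3.2 Diverse Generation

**Problem:** Each source is a generative model whose outputs are embedded as unit vectors. The Vendi score $\mathrm{VS}$ of the sample [8] is defined by $\log\mathrm{VS}=-\operatorname{tr}[(S/n)\log(S/n)]$. When distinct outputs have orthogonal embeddings, $\log \mathrm{VS}$ is the Shannon entropy of the empirical distribution.

To put this in the form (1), we use the identity $\int_0^\infty[\log(1+\lambda/\tau)-\lambda\log(1+1/\tau)]\,d\tau=-\lambda\log\lambda$. Since $\operatorname{tr}S=n$,
$$
n\log \mathrm{VS}=n\log n+\int_0^\infty\big[\log\det(I+S/\tau)-n\log(1+1/\tau)\big]\,d\tau .
$$
The integrand is nonpositive, and its magnitude is at most $\min\{n\log(1+1/\tau),\,n^2/(2\tau^2)\}$. Let $\mu$ be Lebesgue measure on $[1/n,n^2]$, so that $M=3\log n$. Bounding the two tails of the integral gives
$$
|n\log\mathrm{VS}-F(S)-a_n|\le 2+\log(1+n), \tag{4}
$$
where $a_n$ depends only on $n$. We write $R_n^{\rm VS}$ for regret measured in $\log \mathrm{VS}$. By (4), $R_n^{\rm VS}=R_n/n+O(n^{-1}\log n)$.

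## 4 Theoretical Analysis

We first show that diminishing returns alone cannot give sublinear regret. The rank of $S$ is monotone and submodular, with increments at most $1$. It is the limit of $\log\det(I+S/\sigma^2)/\log(1/\sigma^2)$ as $\sigma\to0$, but it is not of the form (1).

**Proposition 1.** *If the score is $\operatorname{rank}(S)$ and the dimension is large enough, every policy has regret at least $(1-o(1))n/32$ on some instance with two sources.*

*Proof.* Let $d=2\lfloor n/8\rfloor$. The bad source returns a uniform unit vector $u\in\mathbb R^d$. The good source returns such a $u$ with probability $1/2$. Otherwise it returns $\sqrt{1-\zeta^2}\,u+\zeta e$, where $e$ is uniform among $n^3$ further basis vectors. Apply one uniformly random orthogonal map to the whole space, and label the two sources at random.

Consider the first $d/2$ draws of both sources. Given their Gram matrix, their law does not depend on the labelling. The off-diagonal Gram entries of $d$ uniform unit vectors in $\mathbb R^d$ have a joint density. When the vectors $e$ are distinct, the perturbation only rescales these entries, by factors that tend to $1$ as $\zeta\to0$. For small enough $\zeta$, the two labellings are therefore within $o(1)$ in total variation.

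Hence every policy makes at least $(1-o(1))d/4$ bad draws in expectation. The rank is at most $d$ plus the number of perturbed draws, so its expectation is at most $d+n/2-(1-o(1))d/8$. Using only the good source yields $d+n/2-o(n)$. ∎

Our main theorem shows that the regularisation in (1) removes this obstacle.

**Theorem 2.** *Let $n\ge3$ and $K\le n^{1/5}$. For every $\mathcal H$, all sources, and every score of the form (1),*
$$
R_n(\mathrm{MSF})\le Cn\int\frac{1}{1+\tau}\log\Big(1+\frac1{\tau\log n}\Big)\mu(d\tau)+CMn^{39/40}.
$$

The first term is the cost of forecasting from a small fraction of the budget. It depends on neither the dimension nor the number of sources. For Lebesgue measure, splitting at $\tau=1$ bounds the integral by $(2+\log(1+\log n))/\log n$. Together with (4), this gives the following.

**Corollary 3.** *Under the same conditions, MSF satisfies*
$$
R_n\le \frac{Cn}{\sigma^2\log n}\quad\text{for information gain},\qquad\qquad R_n^{\rm VS}\le \frac{C\log(1+\log n)}{\log n}.
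$$

In particular, the geometric mean of the Vendi score under MSF is a $1-o(1)$ fraction of the best achievable, uniformly over kernels and sources. The next result shows that the logarithmic rate cannot be avoided.

**Theorem 4.** *Let $K\ge2$ and $\dim\mathcal H\ge n^4$. For every $\sigma>0$ there is $c_\sigma>0$ such that, for all large $n$, every policy has information gain regret at least $c_\sigma n/\log n$ on some instance. Likewise, for a universal $c>0$ and all large $n$, every policy has $R_n^{\rm VS}\ge c/\log n$ on some instance.*

For fixed $\sigma$ and $2\le K\le n^{1/5}$, the minimax regret for information gain is therefore $\Theta(n/\log n)$. For the Vendi score, the two bounds differ by a factor $\log\log n$, which we have not removed. In both cases, the square-root rates available for quadratic scores [18] are impossible.

## 5 Conclusion

A learner can match the best adaptive allocation among unknown sources, up to a vanishing loss per draw, without learning their covariances. It suffices to act myopically on a forecast of the final score. The resulting rate is optimal for information gain and nearly optimal for the Vendi score. It remains to close the $\log\log n$ gap and to treat larger numbers of sources.

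## A Some Ancillary Material

The first lemma describes the effect of one draw on a spectral statistic.

**Lemma 5.** *Let $g$ be continuously differentiable on $[0,\infty)$ with $g(0)=0$, and let $S\succeq0$ have finite rank. For every $x\in\mathcal H$ there is a set $E\subset[0,\infty)$ of Lebesgue measure $\|x\|^2$ such that*
$$
\operatorname{tr}g(S+xx^\top)-\operatorname{tr}g(S)=\int_Eg'(\lambda)\,d\lambda .
$$

*Proof.* By interlacing, the intervals between corresponding eigenvalues of $S$ and $S+xx^\top$ have disjoint interiors. Their total length is the difference of the traces. Let $E$ be their union. ∎

In particular, one draw increases $F$ by an amount in $[0,M]$. Next are two standard identities.

**Lemma 6** (see [14, Chapters 4 and 12]). *Let $\Pi$ be a Poisson process with finite intensity measure $\kappa$.*

*(i) For measurable $g\ge0$, $\ \mathbb E\sum_{y\in\Pi}g(y,\Pi-\delta_y)=\int\mathbb E\,g(y,\Pi)\,\kappa(dy)$.*

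*(ii) For bounded measurable $g$,*
$$
\mathbb E\int g\,d(\Pi-\kappa)^{\otimes j}=\sum_{\mathcal P}\int g(x_{\mathcal P(1)},\dots,x_{\mathcal P(j)})\,d\kappa^{\otimes|\mathcal P|}.
$$
*The sum is over partitions $\mathcal P$ of $\{1,\dots,j\}$ without singletons. There is one variable for each part, and $\mathcal P(i)$ is the part containing $i$.*

The last lemma is a concentration bound.

**Lemma 7.** *Let $\Pi$ be a Poisson process with $m$ points in expectation. Suppose that adding a point changes $\Phi$ by at most $c$ in absolute value. Then for $1\le r\le m$,*
$$
\mathbb P\big(|\Phi(\Pi)-\mathbb E\Phi(\Pi)|>7c\sqrt{mr}\big)\le4e^{-r}.
$$

*Proof.* Let $J$ be the number of points and $g(J)=\mathbb E[\Phi\mid J]$. By Bernstein's inequality, $|J-m|\le3\sqrt{mr}$ except with probability $2e^{-r}$. On this event $J\le4m$. Since $g$ is $c$-Lipschitz, we also have $|g(J)-\mathbb E\Phi|\le c(|J-m|+\sqrt m)\le4c\sqrt{mr}$.

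Given such a $J$, the points are i.i.d., and replacing one changes $\Phi$ by at most $2c$. McDiarmid's inequality gives $|\Phi-g(J)|\le c\sqrt{8mr}$ except with probability $2e^{-r}$. ∎

## B Proofs

### B.1 Notation and Set up

For $s\in[0,\infty)^K$, let $S_s=\sum xx^\top$, where the sum is over a Poisson process with intensity $\sum_js_jP_j$. Define
$$
f(s)=\mathbb EF(S_s),\qquad f_t(s)=\mathbb E\operatorname{tr}h_t(S_s),\qquad f^\star=f(s^\star)=\max_{|s|=n}f(s).
$$
Differentiating the Poisson probabilities gives $\partial_jf(s)=\mathbb E[F(S_s+xx^\top)-F(S_s)]$, with $x\sim P_j$ independent of $S_s$. The same formula holds for $f_t$, and second derivatives are expected second differences. In particular, $0\le\partial_jf\le M$.

We first reduce the score of an adaptive policy to its final allocation.

**Lemma 8.** *If a policy makes $N_j$ draws from source $j$, with $|N|=n\ge2$, then*
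$$
|\mathbb EF(S)-\mathbb Ef(N)|\le\Gamma:=2M\sqrt{nK\log(n+1)}.
$$

*Proof.* Generate $n$ draws from each source in advance. For a fixed integer vector $s$ with $|s|=n$, let $F_s$ be the score of the first $s_j$ draws of each source $j$. Replacing one draw changes $F_s$ by at most $M$, so $F_s$ is sub-Gaussian with variance proxy $nM^2/4$. There are at most $(n+1)^{K-1}$ such vectors. Hence
$$
\mathbb E\max_s|F_s-\mathbb EF_s|\le M\sqrt{nK\log(n+1)/2}.
$$
Replacing each $s_j$ by a Poisson variable with mean $s_j$ gives $|\mathbb EF_s-f(s)|\le M\sum_j\sqrt{s_j}\le M\sqrt{nK}$. Add the two bounds. ∎

The next lemma shows that the allocation problem is concave and smooth, in any dimension.

**Lemma 9.** *The function $f$ is concave, and $\partial_j^2f(s)\ge-M/s_j$.*

*Proof.* By linearity, it suffices to treat $\mu=\delta_\tau$. Let $R=(\tau I+S_s)^{-1}$. By the matrix determinant lemma, the second difference of $F$ under the addition of $x$ and $y$ is $\log(1-c(x,y)^2)$, where
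$$
c(x,y)=\frac{x^\top Ry}{\sqrt{(1+x^\top Rx)(1+y^\top Ry)}}.
$$
The kernel $c$ is positive semidefinite and $|c|\le 1/(1+\tau)$. By the Schur product theorem, $-\log(1-c^2)=\sum_{i\ge1}c^{2i}/i$ is also positive semidefinite. For $a\in\mathbb R^K$ and the signed measure $\xi=\sum_ja_jP_j$, it follows that
$$
a^\top\nabla^2f(s)\,a=\mathbb E\iint\log(1-c^2)\,d\xi\,d\xi\le0 .
$$

For the second claim, let $R_{-y}$ be the resolvent with the draw $y$ removed. By Lemma 6(i),
$$
-s_j\partial_j^2f(s)=\mathbb E\sum_{y\text{ drawn from source }j}\log\frac{1+x^\top R_{-y}x}{1+x^\top Rx},\qquad x\sim P_j .
$$
The Sherman–Morrison formula gives $R_{-y}-R=(1+y^\top R_{-y}y)\,Ryy^\top R\preceq(1+1/\tau)Ryy^\top R$. Since $RS_sR\preceq R$ and $x^\top Rx\le1/\tau$, the sum is at most
$$
\Big(1+\frac1\tau\Big)\frac{x^\top RS_sRx}{1+x^\top Rx}\le\Big(1+\frac1\tau\Big)\frac1{1+\tau}=\frac1\tau. \qquad\blacksquare
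$$

### B.2 Proof of Theorem 2

The following lemma is the basis of the forecast. It states that an expected log-determinant with a large ridge is almost a polynomial in the weight of a single draw.

**Lemma 10.** *Let $\nu$ be a measure of mass $n$ on the unit ball. For $\gamma>0$, let $Y_\gamma=\gamma\sum xx^\top$, where the sum is over a Poisson process with intensity $\nu/\gamma$. Let $k\ge2$ be even, $\beta\ge1$, and $z\in\mathbb C$ with $|z-\beta|\le\beta/2$. There is a polynomial $p$ of degree less than $k$ such that, for all $0<\gamma\le\beta/k$,*
$$
\big|\mathbb E\operatorname{tr}\log(I+Y_\gamma/z)-p(\gamma)\big|\le\frac{9n^{3/2}}{\beta}\Big(\frac{4k\gamma}{\beta}\Big)^{k/2}.
$$

*Proof.* We first prove a normalised statement for resolvents. Let $|z'-1|\le1/2$ and $0<\delta\le1/k$. Let $\nu'$ be a measure of mass $a$ on the unit ball, let $\Pi$ be a Poisson process with intensity $\nu'/\delta$, and put $Y=\delta\sum_{x\in\Pi}xx^\top$. The mean $A=\int xx^\top d\nu'$ of $Y$ does not depend on $\delta$, and $\operatorname{tr}A\le a$.

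*Step 1: expansion.* Define
$$
W=(I+A)^{-1/2},\quad B=(I+A)(z'+A)^{-1},\quad V(x)=Wxx^\top W,\quad Z=W(Y-A)W .
$$
Then $\|B\|\le2$ and $Z=\delta\int V\,d(\Pi-\nu'/\delta)$. With $R=(z'+Y)^{-1}$, iterating the resolvent identity gives
$$
R-(z'+A)^{-1}=\sum_{j=1}^{k-1}(-1)^jW(BZ)^jBW+W(BZ)^kW^{-1}R. \tag{5}
$$
By Lemma 6(ii), the expected trace of the $j$th summand is a linear combination of the powers $\delta^{j-|\mathcal P|}$, with coefficients that do not depend on $\delta$. It is thus a polynomial in $\delta$ of degree less than $k$.

We have $\|R\|\le2$, $\|W\|\le1$ and $\|W^{-1}\|\le\sqrt{1+a}$. By Hölder's inequality for Schatten norms, the trace of the last term in (5) has modulus at most $2^{k+1}\sqrt{1+a}\,\operatorname{tr}Z^k$.

*Step 2: a dimension-free moment bound.* We claim that
$$
\mathbb E\operatorname{tr}Z^k\le2a(k\delta)^{k/2}. \tag{6}
$$
By Lemma 6(ii), the left side is $\sum_{\mathcal P}\delta^{k-|\mathcal P|}I_{\mathcal P}$, where
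$$
I_{\mathcal P}=\int\operatorname{tr}\big[V(x_{\mathcal P(1)})\cdots V(x_{\mathcal P(k)})\big]\,d\nu'^{\otimes|\mathcal P|}.
$$
Fix the variable $x=x_{\mathcal P(1)}$. Integrating out the other variables leaves $\langle Wx,LWx\rangle$, where $L$ is the integral of the product of the last $k-1$ factors.

Read that product from right to left. It is a composition of maps between spaces $L^2(\nu'^{\otimes r};\mathcal H)$, of three kinds:

- The first occurrence of an integration variable $y$ sends $g$ to the function $y\mapsto V(y)g$. This is a contraction, because $\int V^2d\nu'\preceq\int V\,d\nu'=WAW\preceq I$.
- The last occurrence of $y$, together with the integration over $y$, is the adjoint of such a map. It differs from the first occurrence because $\mathcal P$ has no singletons.
- Every other factor is pointwise multiplication by an operator of norm at most $1$.

Hence $\|L\|\le1$, and integrating over $x$ gives $|I_{\mathcal P}|\le a$.

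By the scalar case of Lemma 6(ii), $\sum_{\mathcal P}\delta^{k-|\mathcal P|}=\mathbb E\chi^k$, where $\chi=\delta\,\mathrm{Poisson}(1/\delta)-1$. Take $\theta=\sqrt{k/\delta}$, so that $\theta\delta\le1$. Then $\mathbb Ee^{\pm\theta\chi}\le e^{\theta^2\delta}=e^k$. Since $\chi^k\le(k/(e\theta))^k(e^{\theta\chi}+e^{-\theta\chi})$, we obtain $\mathbb E\chi^k\le2(k\delta)^{k/2}$. This proves (6).

Now $Y(z'+Y)^{-1}=A(z'+A)^{-1}-z'[R-(z'+A)^{-1}]$ and $|z'|\le3/2$. So $\mathbb E\operatorname{tr}[Y(z'+Y)^{-1}]$ is within
$$
6a\sqrt{1+a}\,(4k\delta)^{k/2} \tag{7}
$$
of a polynomial in $\delta$ of degree less than $k$. The coefficients of this polynomial are $O(a)$ as $a\to0$.

*Step 3: integration.* We have
$$
\operatorname{tr}\log(I+Y_\gamma/z)=\int_0^1\operatorname{tr}\big[wY_\gamma(z+wY_\gamma)^{-1}\big]\frac{dw}{w}.
$$
Apply (7) with $z'=z/\beta$, $\delta=w\gamma/\beta$ and $\nu'=w\nu/\beta$, so that $a=wn/\beta$. The factor $a$ cancels the factor $1/w$, both in the coefficients and in the error. Integrating and using $6\sqrt{1+n}\le9\sqrt n$ proves the lemma. ∎

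The next lemma has two parts. The surrogate is close to $U$ in its increments, and it is a combination of log-determinants to which Lemma 10 applies.

**Lemma 11.** *Let $\tau_t=\Lambda_t/k^2$.*

*(i) We have $0\le h_t'\le M$ and $0\le\partial_j(f-f_t)\le\varepsilon_t$ for all $j$, where*
$$
\varepsilon_t=\int\Big(1+\frac{\tau}{16\tau_t}\Big)^{-2}\min\Big\{\frac1\tau,\ 1+\log\Big(1+\frac{\tau_t}\tau\Big)\Big\}\,\mu(d\tau).
$$

*(ii) There are complex measures $\xi_\tau$ on the circle $|z-\Lambda_t|=\Lambda_t/2$, each of total variation at most $4\cdot10^k$, such that for $\lambda\ge0$,*
$$
h_t(\lambda)=\int_{\tau\ge\Lambda_t/4}\log(1+\lambda/\tau)\,\mu(d\tau)+\int_{\tau<\Lambda_t/4}\int\log(1+\lambda/z)\,\xi_\tau(dz)\,\mu(d\tau).
$$

*Proof.* Write $q=q_t$ and $\Lambda=\Lambda_t$.

(i) For $\lambda=\Lambda\tan^2\theta$, de Moivre's formula gives $q(\lambda)=\sin(k\theta)/(k\tan\theta)$. Hence $q(\lambda)^2\le\min\{1,\tau_t/\lambda\}$ for $\lambda>0$. For $0<\tau<\Lambda$, all terms of $q(-\tau)$ are positive. Keeping the first two and using $k\ge4$,
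$$
q(-\tau)\ge1+\frac{(k-1)(k-2)\tau}{6\Lambda}\ge1+\frac{\tau}{16\tau_t}.
$$
By (2), it follows that $0\le h_t'\le U'\le M$ and
$$
U'(\lambda)-h_t'(\lambda)\le\int\Big(1+\frac\tau{16\tau_t}\Big)^{-2}\,\frac{\min\{1,\tau_t/\lambda\}}{\lambda+\tau}\,\mu(d\tau).
$$
The right side decreases in $\lambda$. By Lemma 5, $\partial_j(f-f_t)$ therefore lies between $0$ and its integral over $[0,1]$. The integral of the last fraction over $[0,1]$ is at most $1/\tau$. Splitting at $\lambda=\tau_t$ shows that it is also at most $\log(1+\tau_t/\tau)+1$.

(ii) For $\tau<\Lambda/4$, the contribution of $\tau$ to $h_t'$ is
$$
r(\lambda)=\frac{1-q(\lambda)^2/q(-\tau)^2}{\lambda+\tau}.
$$
This rational function vanishes at infinity, and its only pole is at $-\Lambda$. For $\lambda\ge0$, Cauchy's formula gives
$$
r(\lambda)=\frac1{2\pi i}\oint_{|\zeta+\Lambda|=\Lambda/2}\frac{r(\zeta)}{\lambda-\zeta}\,d\zeta .
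$$
On the contour, $|\zeta+\tau|\ge\Lambda/4$ and $|q(\zeta)|^2\le2^k(1+\sqrt{3/2})^{2k}\le10^k$. Thus $|r(\zeta)|\le8\cdot10^k/\Lambda$. Substitute $z=-\zeta$ and integrate in $\lambda$. ∎

We can now bound the error of the forecast. The regret never exceeds $Mn$, so we may assume that $n$ exceeds a universal constant. In particular, we assume $KN_0<T$ and $2T\le b$. We regard all blocks as generated in advance.

**Lemma 12.** *With probability at least $1-8e^{-T/2}$, every $N\in\mathbb N^K$ with $1\le t=|N|\le T$ satisfies*
$$
t\,\big|\widehat F(N)-f_t(nN/t)\big|\le\eta:=CMn^{39/40},
$$
*and the score of $D(N)$ is within $7M\sqrt{2nT}$ of $f(bN)$.*

*Proof.* Since $1\le\gamma_i\le2\rho_t$ and $|\gamma_l-\gamma_i|=\rho_t|l-i|/k$,
$$
\sum_l|c_l|\le\sum_l\frac{(2k)^{k-1}}{l!\,(k-1-l)!}=\frac{(4k)^{k-1}}{(k-1)!}\le11^k\le Cn^{1/10}.
$$

Fix $N$ and put $\nu=\sum_j(nN_j/t)P_j$. By Poisson thinning, $Y^{(l)}$ has the law of $Y_{\gamma_l}$ in Lemma 10. Also, $f_t(nN/t)=\mathbb E\operatorname{tr}h_t(Y_1)$.

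Apply Lemma 10 to each logarithm in Lemma 11(ii), with $\beta=\tau$ in the first integral and $\beta=\Lambda_t$ in the second. In both cases $1/\beta\le1/\tau$, and $4k\gamma/\beta\le32/C_0$ for all $\gamma\le2\rho_t$. The weights $c_l$ satisfy $\sum_lc_lp(\gamma_l)=p(1)$ for every polynomial $p$ of degree less than $k$. Hence
$$
\big|\mathbb E\widehat F(N)-f_t(nN/t)\big|\le(1+11^k)\cdot4\cdot10^k\cdot9Mn^{3/2}(32/C_0)^{k/2}\le72M\sqrt n .
$$
The last step uses $110\sqrt{32/C_0}\le e^{-25}$ and $k\ge(\log n)/25$.

The marked sample $D(N)$ is a Poisson process with $tb$ points in expectation. By Lemmas 5 and 11(i), adding a point changes $\widehat F(N)$ by at most $2\rho_t11^kM$. Lemma 7 with $r=2T$ shows that, except with probability $4e^{-2T}$,
$$
t\,|\widehat F(N)-\mathbb E\widehat F(N)|\le14\,t\rho_t11^kM\sqrt{2Ttb}\le28\cdot11^kMT^{3/2}\sqrt n\le CMn^{39/40}.
$$
The same lemma, with $c=M$, controls the score of $D(N)$. There are at most $2^{T+K}\le4^T$ vectors $N$, and a union bound completes the proof. ∎

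***Proof of Theorem 2:*** Consider the run of MSF that ignores the budget limit, and assume that the event of Lemma 12 holds. Let $N^t$ be the committed vector when $|N|=t$. Put $s^t=nN^t/t$ and $g_t=f^\star-f(s^t)$.

Fix $t>KN_0$, and let $\Delta=n/t$ and $v=\Delta N^{t-1}$. The candidates for $s^t$ are the points $v+\Delta e_j$. By Lemma 11(i), the values of $f-f_t$ at these points lie in an interval of length $\Delta\varepsilon_t$. The choice made by MSF therefore satisfies
$$
f(s^t)\ge\max_jf(v+\Delta e_j)-\Delta\varepsilon_t-2\eta/t. \tag{8}
$$
We compare this choice with a source sampled from the optimal proportions $s^\star/n$:
$$
\begin{aligned}
\max_jf(v+\Delta e_j)&\ge\sum_j\frac{s^\star_j}{n}f(v+\Delta e_j)\\
&\ge f(v)+\Big\langle\nabla f(v),\frac{s^\star}{t}\Big\rangle-\frac{M\Delta}{2N_0}\\
&\ge f\Big(v+\frac{s^\star}t\Big)-\frac{M\Delta}{2N_0}\\
&\ge\Big(1-\frac1t\Big)f(s^{t-1})+\frac{f^\star}t-\frac{M\Delta}{2N_0}.
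\end{aligned}
$$
The second step uses the smoothness bound of Lemma 9 and $v_j\ge\Delta N_0$. The third and fourth steps use concavity and $v=(1-1/t)s^{t-1}$.

Combining this with (8) and multiplying by $t$ gives
$$
tg_t\le(t-1)g_{t-1}+n\varepsilon_t+2\eta+\frac{Mn}{2N_0}.
$$
We sum over $t$ and use $g_{KN_0}\le Mn$ and $KN_0/T\le Cn^{-1/40}$ to obtain
$$
g_T\le\frac nT\sum_{t=1}^T\varepsilon_t+CMn^{39/40}. \tag{9}
$$

To bound the sum, note that $\varepsilon_t$ increases with $\tau_t$, and that $\tau_t\le2C_0T/(kt)$. Writing $y=\tau k/(2C_0)$,
$$
\frac1T\sum_{t=1}^T\varepsilon_t\le\int\!\!\int_0^1\Big(1+\frac{yu}{16}\Big)^{-2}\min\Big\{\frac1\tau,\,1+\log\Big(1+\frac1{yu}\Big)\Big\}\,du\,\mu(d\tau).
$$
The first entry of the minimum bounds the inner integral by $16/(\tau y)$. The second bounds it by $C/y$ when $y\ge1$ and by $2+\log(1+1/y)$ when $y\le1$, and so by $C\log(1+1/y)$ in both cases. Use the first bound for $\tau\ge1$ and the second for $\tau<1$. Since $y\ge\tau\log n/(50C_0)$,
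$$
\frac1T\sum_{t=1}^T\varepsilon_t\le C\int\frac1{1+\tau}\log\Big(1+\frac1{\tau\log n}\Big)\mu(d\tau). \tag{10}
$$

It remains to pass from $f(s^T)$ to the actual score. There are four losses:

- On the event of Lemma 12, the score of $D(N^T)$ is at least $f(bN^T)-7M\sqrt{2nT}$, and $f(bN^T)\ge f(s^T)-MKb$.
- The failure of that event costs at most $8Mne^{-T/2}$.
- The unrestricted run draws $T+K$ blocks, and so makes a Poisson($n$) number of draws. Halting at $n$ draws costs at most $M\sqrt n$ in expectation. Additional draws never decrease $F$.
- By Lemma 8, the benchmark is at most $f^\star+\Gamma$.

Each loss is at most $CMn^{39/40}$. The theorem now follows from (9) and (10). ∎

### B.3 Proof of Theorem 4

Let $\mu$ be the measure of Section 3.1 or 3.2. By (4), it suffices to prove $R_n=\Omega(n/\log n)$ in both cases. We may take $K=2$, since further sources can be copies of source 2.

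We work with *labels* in $[0,1]$. A sample has score $\sum_\omega U(\text{number of occurrences of }\omega)$, which equals (1) when distinct labels are orthonormal vectors. Lemma 8 applies in this model, because its proof uses only that increments lie in $[0,M]$. We pass to finite dimension at the end.

**The instances.** Let $d=\lceil2\log n\rceil$ and
$$
v_j(w)=d^2\sin^2\frac{\pi(j+w)}d,\qquad j=0,\dots,d-1,\quad 0<w<1 .
$$
We use three facts about these numbers.

- (a) For integers $0\le r<d$, the sum $\sum_jv_j(w)^r$ does not depend on $w$. Indeed, $v_j(w)^r$ is a trigonometric polynomial of degree $r$ in $2\pi(j+w)/d$.
- (b) The classical cosecant identity gives $\sum_j1/v_j(w)=1/\sin^2(\pi w)$. This equals $4$ at $w=1/6$ and $1$ at $w=1/2$.
- (c) We have $4\min\{j+w,\,d-j-w\}^2\le v_j(w)\le d^2$.

Let $\alpha\ge1$ be a constant, to be chosen in Lemma 13. A uniformly random $\theta\in\{1,2\}$ designates the good source. We describe the case $\theta=1$; for $\theta=2$, exchange the sources.

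There are $2d$ types of item, each with a rate vector $\lambda=(\lambda_1,\lambda_2)$. Each $v=v_j(1/6)$ gives a type with $\lambda=\alpha v\,(1,2)$. Each $v=v_j(1/2)$ gives a type with $\lambda=\alpha v\,(2,1)$. The number of items of a type is an independent Poisson variable with mean $m=n/(9\alpha v^2)$. Items receive independent uniform labels.

Source $i$ places weight $\lambda_i/n$ on each item. Source 1 also places weight $1/3$ uniformly on $[0,1]$. Each source is then normalised by its total weight $W_i$. Summing over types and using (b),
$$
\sum m\lambda_1/n=2/3,\qquad\sum m\lambda_2/n=1, \tag{11}
$$
so $\mathbb EW_1=\mathbb EW_2=1$.

Let $\mathcal G$ be the event that the numbers of items differ from their means by at most $n^{2/3}$ in total. By Markov's inequality and (b), $\mathbb P(\mathcal G^c)\le n^{-2/3}\sum\sqrt m=o(1)$. Our prior is this construction conditioned on $\mathcal G$. On this event, $|W_i-1|\le2\alpha d^2n^{-1/3}$.

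Let $\varphi(a)=\mathbb E\,U(\mathrm{Poisson}(a))$. This function is concave, with $\varphi(0)=0$ and $0\le\varphi'\le M$. For $\theta=1$, define
$$
G(s)=\frac{s_1U(1)}3+\sum m\,\varphi\Big(\frac{s_1\lambda_1+s_2\lambda_2}n\Big).
$$
The function $f$ is obtained from $G$ by replacing each $m$ with the actual number of items and each $s_i$ with $s_i/W_i$. On $\mathcal G$, for large $n$ and $|s|=n$, we therefore have
$$
|f(s)-G(s)|\le CM\alpha d^2n^{2/3}. \tag{12}
$$

The first lemma shows that every draw from the bad source is costly.

**Lemma 13.** *There are constants $\alpha\ge1$ and $c_0>0$ such that, for all large $n$ and $0\le y\le n$,*
$$
G(n-y,y)\le G(n,0)-c_0y .
$$
*The constants depend only on $\sigma$ for information gain, and are universal for the Vendi score.*

*Proof.* Since $G$ is concave, it suffices to bound $(\partial_1-\partial_2)G(n,0)$ from below. Let $\psi=U(1)-\varphi'$, which is nonnegative and nondecreasing. By (11), (b) and (c),
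$$
9(\partial_1-\partial_2)G(n,0)=\frac9n\sum m(\lambda_2-\lambda_1)\psi(\lambda_1)\ge4\psi(\alpha/9)-\sum_j\frac{\psi(2\alpha v_j(1/2))}{v_j(1/2)}. \tag{13}
$$

For information gain, $\psi(a)$ increases to $U(1)$ as $a\to\infty$. Choose $\alpha$ so that $\psi(\alpha/9)\ge U(1)/2$. The right side of (13) is then at least $U(1)$.

For the Vendi score, let $\ell(\tau)=\log(1+1/\tau)$ and $J\sim\mathrm{Poisson}(a)$. Then
$$
\psi(a)=\mathbb E\int_{1/n}^{n^2}[\ell(\tau)-\ell(\tau+J)]\,d\tau ,
$$
which increases to $\mathbb E\int_0^J\ell$ as $n\to\infty$. We have $\log(1+J)\le\int_0^J\ell\le1+\log(1+J)$ and $\mathbb E[1/(1+J)]\le1/a$. By Jensen's inequality, the limit lies between $\log a$ and $1+\log(1+a)$.

Hence $\psi(\alpha/9)\ge\log(\alpha/9)-1$ for large $n$, while $\psi(2\alpha v)\le1+\log(3\alpha)+\log v$ for $v\ge1$. By (c), $v_j(1/2)\ge1$ and $\sum_j\log(v_j(1/2))/v_j(1/2)\le C$. The right side of (13) is thus at least $3\log\alpha-C$, which exceeds $1$ for a large universal $\alpha$. ∎

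The second lemma shows that the good source cannot be identified early.

**Lemma 14.** *Let $n_0=\lfloor n/(120\alpha d)\rfloor$. The joint laws of the first $n_0$ draws of both sources, given $\theta=1$ and given $\theta=2$, are within $o(1)$ in total variation.*

*Proof.* First omit the conditioning on $\mathcal G$. From each source, observe a Poisson process whose intensity is $2n_0$ times the unnormalised weights, and list its points in random order. Put $u=2n_0/n$.

For $(r_1,r_2)\ne(0,0)$, count the labels seen $r_1$ times from source 1 and $r_2$ times from source 2. By Poisson marking, these counts are independent Poisson variables with means
$$
p_\theta(r_1,r_2)=\sum m\,e^{-u|\lambda|}\frac{(u\lambda_1)^{r_1}(u\lambda_2)^{r_2}}{r_1!\,r_2!}+\frac{2n_0}3\mathbf 1\{(r_1,r_2)=e_\theta\}.
$$
Given the counts, the labels are independent and uniform and the orderings are uniform, for either value of $\theta$. The total variation distance is therefore at most $\sum_{r_1,r_2}|p_1-p_2|$.

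Expand the exponential and group the terms by their total degree $r$ in $\lambda$.

- The terms with $r=1$, together with the indicator term, agree for the two values of $\theta$ by (11).
- For $2\le r\le d+1$, the types in either direction, $(1,2)$ or $(2,1)$, contribute a fixed multiple of $\sum_jv_j(w)^{r-2}$. Changing $\theta$ only changes $w$, so these terms agree by (a).
- For the remaining terms, we have $2u|\lambda|\le d/10$, and $\sum m\le2n$ by (b).

It follows that
$$
\sum_{r_1,r_2}|p_1-p_2|\le4n\sum_{r>d}\frac{(d/10)^r}{r!}\le4ne^{-d}\le\frac4n .
$$

Conditioning on $\mathcal G$ changes each law by $o(1)$. On $\mathcal G$, each process has at least $n_0$ points with probability $1-o(1)$. Given the instance and the numbers of points, the first $n_0$ points of each process are i.i.d. draws from the normalised source. ∎

***Proof of Theorem 4:*** A policy's first $n_0$ decisions depend only on its own randomness and the first $n_0$ draws of each source. By Lemma 14, it makes at least $(1-o(1))n_0/2$ draws from the bad source, on average over the prior.

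Compare it with the policy that always uses the good source. By Lemma 8, (12) and Lemma 13, the average difference in score is at least
$$
(1-o(1))\frac{c_0n_0}2-2\Gamma-CM\alpha d^2n^{2/3}=\Omega\Big(\frac n{\log n}\Big),
$$
where we used $M=O(\log n)$.

Finally, map the label $\omega$ to the basis vector $e_{\lceil n^4\omega\rceil}$ of $\mathbb R^{n^4}$. Any policy for the resulting vector instance is also a policy for the label instance. The two scores agree unless two distinct labels, among the first $n$ draws of each source, map to the same vector. This has probability at most $2/n^2$, so every average score changes by at most $2M/n$.

The average regret under the prior is thus $\Omega(n/\log n)$, and some instance attains at least the average. ∎
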